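# KL-Regularized RLHF with Multiple Reference Models: Fast and Minimax Rates for the Optimality Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy trained by KL-regularized RLHF can be compared with the optimal regularized policy in two ways: by regularized value (the *sub-optimality gap*) or by true reward (the *optimality gap*). For multiple reference models, Aminian et al. (2025) bounded these gaps under reverse KL by $O(1/n)$ and $O(1/\sqrt n)$, where $n$ is the number of comparisons. Later work sharpened the first bound and extended it to forward KL, while the second remained at $O(1/\sqrt n)$. We show that one policy achieves $O(1/n)$ for *both* gaps, under either divergence, assuming coverage of the optimal policy only. The policy is a capped version of the exact multi-reference solution, at a temperature chosen from the data. For rewards of constant range, its optimality gap is of order $\min\{\gamma C\log|\mathcal R|/n,\sqrt{C\log|\mathcal R|/n}\}$, where $\gamma$ is the inverse temperature, $C$ the coverage constant and $\mathcal R$ the reward class. We prove a matching lower bound for both divergences, and we show that the usual plug-in policy cannot improve on $1/\sqrt n$.

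## 1 Introduction

Large language models are commonly aligned by reinforcement learning from human feedback (RLHF). A reward model is fitted to pairwise preferences and then maximized under a KL penalty towards a reference model. When several pretrained models are available, it is natural to penalize the divergence from each of them [2].

Aminian, Asadi, Shenfeld and Mroueh [1] solved this multi-reference problem for reverse KL (RKL) and forward KL (FKL). They also analyzed the *plug-in* policy, which inserts the estimated reward into the solution. Of their four statistical bounds, only the RKL sub-optimality bound has order $1/n$. Their RKL optimality bound has order $1/\sqrt n$, and their FKL optimality bound does not tend to zero at a fixed regularization strength.

The obstacle is that the optimal policy is a stationary point of the regularized value but not of the reward. A reward error of size $\varepsilon$ therefore costs order $\varepsilon^2$ in regularized value and order $\varepsilon$ in reward. The same asymmetry provides a remedy. Raising the inverse temperature by a fraction $t$ gains reward at order $t$ and loses regularized value at order $t^2$. We show how to choose $t$ so that the gain offsets the estimation error, uniformly over problem instances.

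Our contributions are the following.

- For RKL, one policy has both gaps of order $\gamma C\log|\mathcal R|/n$ (Theorem 5.1). This strengthens Theorems 5.2 and 5.3 of [1] together. The optimality gap is *nonpositive* once the signal exceeds an explicit noise level.
- For FKL, both gaps are again $O(1/n)$ (Theorem 6.1). The optimality gap is *linear* in $C$, although the FKL sub-optimality gap is known to require $C^2$ in tabular bandits [8].
- The optimality-gap rate is minimax for both divergences (Theorem 7.1). The plug-in policy does not attain it, and the joint guarantee cannot be made adaptive to unknown coverage (Propositions 7.2 and 7.3).
- The fast rates extend to a different $f$-divergence for each reference. For RKL, *any* sub-optimality guarantee can be converted into an optimality guarantee, up to a factor logarithmic in coverage (Section 8).

## 2 Related Works

**Multiple References.** Le et al. [2] optimized a surrogate of the multi-reference objective. The exact RKL solution and the implicit FKL solution are due to [1], the latter building on Wang et al. [3].

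**Sub-optimality Gap.** The $1/n$ rate for RKL was obtained in [4] and under single-policy coverage in [5]. Nearly tight tabular bounds appear in [6]. For FKL bandits, the $1/n$ rate was proved in [7]. Erol and Guo [8] showed that its quadratic dependence on coverage is necessary in the tabular case. Their estimator caps the density ratio at a known level and exploits strong convexity in a reference-weighted norm. We borrow both devices. Our sub-optimality bounds, taken alone, follow from their argument and a likelihood bound. What we add is the fast optimality gap for the same policy.

**Optimality Gap.** The bounds of [9, 10, 11] on true reward have order $1/\sqrt n$. They apply to general covered comparators, in some cases under weaker notions of coverage than ours. Misra et al. [12] also measure true reward against the regularized optimum, and relate it to total variation. We know of no earlier worst-case $1/n$ bound for this criterion.

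**Changing the Temperature.** Adjusting or extrapolating the strength of alignment has been studied empirically [13, 14]. Our mechanism is also related in spirit to nonexact oracle inequalities [15], where slack in the comparison permits a fast rate.

## 3 Preliminaries

**Notations.** The prompt set $\mathcal X$ and response set $\mathcal Y$ are finite, and prompts follow an unknown distribution $\rho$. Given a positive policy $q$, define
$$
\langle f,g\rangle=\mathbb E_{x\sim\rho}\sum_y f(x,y)g(x,y),\qquad
\|f\|^2=\mathbb E_{x\sim\rho}\operatorname{Var}_{y\sim q(\cdot|x)}f(x,y),
$$
$$
d(\pi,\pi')^2=\mathbb E_{x\sim\rho}\sum_y\frac{(\pi(y|x)-\pi'(y|x))^2}{q(y|x)}.
$$
Centering $f$ at each prompt and applying Cauchy–Schwarz gives
$$
|\langle f,\pi-\pi'\rangle|\le\|f\|\,d(\pi,\pi').\tag{1}
$$
Divergences between policies are averaged over $\rho$. A subscript $x$ denotes the value at one prompt.

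Let $\sigma$ be the sigmoid function. Taylor's theorem for $\log(1+e^a)$ gives
$$
\mathrm{KL}\big(\mathrm{Ber}(\sigma(a))\,\|\,\mathrm{Ber}(\sigma(b))\big)\le\tfrac12(a-b)^2\max\sigma',\tag{2}
$$
where the maximum is over the interval between $a$ and $b$.

## 4 Problem Formulation

### 4.1 RLHF from Multiple Reference Models

Let $\pi_{\mathrm{ref},1},\dots,\pi_{\mathrm{ref},K}$ be positive policies, and let $\boldsymbol\alpha,\boldsymbol\beta$ be probability vectors. The two regularizers and their combined references are
$$
\begin{aligned}
\text{RKL:}&\quad \Omega(\pi)=\sum_i\alpha_i\mathrm{KL}(\pi\|\pi_{\mathrm{ref},i}),&& q\propto\prod_i\pi_{\mathrm{ref},i}^{\alpha_i},\\
\text{FKL:}&\quad \Omega(\pi)=\sum_i\beta_i\mathrm{KL}(\pi_{\mathrm{ref},i}\|\pi),&& q=\sum_i\beta_i\pi_{\mathrm{ref},i}.
\end{aligned}
$$
Up to an additive constant, $\Omega(\pi)$ equals $\mathrm{KL}(\pi\|q)$ or $\mathrm{KL}(q\|\pi)$, respectively.

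For $\gamma>0$, put $U_r(\pi)=\langle r,\pi\rangle-\Omega(\pi)/\gamma$. Let $r^\star$ be the true reward and let $\pi^\star$ maximize $U_{r^\star}$ over all policies. By [1, Theorems 5.1 and 6.1], for a normalizer $z(x)$,
$$
\pi^\star=q\,e^{\gamma(r^\star-z)}\quad\text{(RKL)},\qquad
\pi^\star=\frac{q}{\gamma(z-r^\star)}\quad\text{(FKL)}.\tag{3}
$$
The **optimality gap** and the **sub-optimality gap** of a policy $\pi$ are
$$
\mathcal J(\pi)=\langle r^\star,\pi^\star-\pi\rangle,\qquad
\mathcal J^\gamma(\pi)=U_{r^\star}(\pi^\star)-U_{r^\star}(\pi).
$$
These are the prompt-averaged versions of the gaps in [1]. A point mass $\rho$ gives the single-prompt versions.

**Preference Dataset.** As in [1], we observe $n$ independent comparisons. In each, a prompt $x_j$ is drawn from $\rho$ and responses $y,y'$ are drawn independently from $q(\cdot|x_j)$. Response $y$ wins with probability $\sigma(r^\star(x_j,y)-r^\star(x_j,y'))$. We write $\widehat r$ for a maximum likelihood estimator over a class $\mathcal R$.

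### 4.2 Assumptions

**Assumption 4.1 (Bounded Finite Class).** The class $\mathcal R$ is finite, contains $r^\star$, and consists of functions with values in $[0,R]$.

**Assumption 4.2 (Single-Policy Coverage).** The learner knows a constant $C\ge1$ with $\pi^\star\le Cq$.

The local conditions of [1] require the second bound for every policy in a KL ball around $q$. They imply it for $\pi^\star$, with the same constant, whenever the ball contains $\pi^\star$.

For $\delta\in(0,1)$, we use throughout
$$
\ell=\log\frac{3|\mathcal R|}{\delta},\qquad \varepsilon^2=\frac{16e^{R}\ell}{n}.
$$

## 5 Fast Rates with Multiple Reference Models via Reverse KL Divergence

The results of this section are proved in Appendices A and B.

### 5.1 Capped Solution and Choice of Temperature

Let $\Pi_C=\{\pi:\pi\le2Cq\}$. For any real-valued reward $r$, define
$$
\pi_r=\arg\max_{\pi\in\Pi_C}U_r(\pi),\qquad S_r(\pi)=U_r(\pi_r)-U_r(\pi).
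$$
Assumption 4.2 gives $\pi_{r^\star}=\pi^\star$ and $S_{r^\star}=\mathcal J^\gamma$. The maximization separates over prompts, so neither $\pi_r$ nor the per-prompt gap $S_{r,x}$ depends on $\rho$. For RKL,
$$
\pi_r(y|x)=q(y|x)\min\big\{2C,\ e^{\gamma(r(x,y)-z(x))}\big\},\tag{4}
$$
where $z(x)$ normalizes the policy.

The algorithm uses a curvature constant $\kappa$, which for RKL is $\kappa=2C$, and the budget
$$
B=\min\{\gamma\kappa\varepsilon^2,\ 2\sqrt C\,\varepsilon\}.
$$

> **Algorithm 1 (Temperature-calibrated RLHF).**
> 1. Compute the maximum likelihood estimator $\widehat r$.
> 2. Let $\widehat t$ be the largest $t\in[0,3]$ such that $\frac1n\sum_{j=1}^nS_{\widehat r,x_j}\big(\pi_{(1+t)\widehat r}\big)\le6B$.
> 3. Return $\widehat\pi=\pi_{(1+\widehat t)\widehat r}$.

The average in Step 2 is continuous and nondecreasing in $t$, so this step is a monotone scalar search. No sample splitting is needed.

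### 5.2 Main Results via RKL

**Theorem 5.1.** Under Assumptions 4.1 and 4.2, with probability at least $1-\delta$, Algorithm 1 satisfies both
$$
\mathcal J(\widehat\pi)\le4\min\{\gamma C\varepsilon^2,\sqrt C\varepsilon\},\qquad
\mathcal J^\gamma(\widehat\pi)\le24\min\{\gamma C\varepsilon^2,\sqrt C\varepsilon\}.
$$
On the same event, $\mathcal J(\widehat\pi)\le0$ if either $\widehat t<3$ or $\langle r^\star,\pi_{2r^\star}-\pi^\star\rangle\ge4\gamma C\varepsilon^2$.

**Remark 5.2 (Sample Complexity).** Both gaps are at most $\eta$ after $O(\gamma Ce^R\ell/\eta)$ comparisons. The optimality bound of [1] needs order $\eta^{-2}$. The condition $\widehat t<3$ is observable, so the algorithm can certify that its true reward is at least that of $\pi^\star$.

## 6 Fast Rates with Multiple Reference Models via Forward KL Divergence

The results of this section are proved in Appendix C.

### 6.1 Capped Solution

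For FKL, the capped solution has the form found in [8]:
$$
\pi_r(y|x)=\frac{\sum_i\beta_i\pi_{\mathrm{ref},i}(y|x)}{\max\{1/(2C),\ \gamma(z(x)-r(x,y))\}}.\tag{5}
$$
We run Algorithm 1 with this solution and $\kappa=4C^2$.

### 6.2 Main Results via FKL

Curvature alone would bound the optimality gap by a multiple of $\gamma C^2\varepsilon^2$. We save a factor of $C$ by comparing with an explicit policy that earns more reward than $\pi^\star$.

**Theorem 6.1.** Under Assumptions 4.1 and 4.2, with probability at least $1-\delta$, Algorithm 1 satisfies both
$$
\mathcal J(\widehat\pi)\le4\min\{\gamma C\varepsilon^2,\sqrt C\varepsilon\},\qquad
\mathcal J^\gamma(\widehat\pi)\le48\min\{\gamma C^2\varepsilon^2,\sqrt C\varepsilon\}.
$$
On the same event, $\mathcal J(\widehat\pi)\le0$ if either $\widehat t<3$ or $\mathbb E_x\sum_y(\sqrt{\pi^\star}-\sqrt q)^2\ge48\gamma^2C\varepsilon^2$.

**Remark 6.2 (Sample Complexity).** The optimality bound in [1, Theorem 6.3] contains a term that does not decrease with $n$, and the rate $1/\sqrt n$ is obtained there by setting $\gamma=n$. Theorem 6.1 gives $1/n$ for every fixed $\gamma$, and $1/\sqrt n$ uniformly in $\gamma$ at a given coverage level.

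## 7 Lower Bounds

The following results hold for both regularizers, any $K$ and any weights. They are proved in Appendix D.

**Theorem 7.1.** Let $R\ge1$, $\gamma\ge16$, $C\ge3$ and $m\in\mathbb N$. For RKL, suppose also that $C\le e^{\gamma R/2}$. Assume
$$
s^2:=\frac{C\min\{C,e^R\}\,m}{56n}\le1.
$$
There are references for which *every* policy satisfies $\pi\le Cq$, a prompt distribution, and a class of $2^m$ rewards in $[0,R]$ with the following property. For every algorithm, some $r^\star$ in the class gives
$$
\mathbb P\Big(\mathcal J(\widehat\pi)\ge\tfrac1{128}\min\{\gamma s^2,s\}\Big)\ge\tfrac16 .
$$

In this range and for fixed $\delta<1/6$, our optimality bounds are therefore minimax up to constants when $R$ is bounded. When $C\ge e^R$, their dependence on $R$ is also optimal. Some upper restriction on $C$ is unavoidable for RKL, because $\pi^\star\le e^{\gamma R}q$ always holds.

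The next result shows that a better analysis of the algorithms in [1] could not give our rate.

**Proposition 7.2.** Fix $\gamma>0$. There is $c_\gamma>0$ such that, for every large $n$, some instance with $R=1$, $C=2$ and $|\mathcal R|=2$ makes the plug-in policy $\arg\max_\pi U_{\widehat r}(\pi)$ have optimality gap at least $c_\gamma/\sqrt n$ with probability at least $0.4$.

Unlike the plug-in policy, Algorithm 1 takes $C$ as an input. This is necessary for the joint guarantee. Write $C^\star=\max_{x,y}\pi^\star(y|x)/q(y|x)$, and let $k=1$ for RKL and $k=2$ for FKL.

**Proposition 7.3.** For every $A>0$, there are references, $\gamma$, $n$ and a class of two rewards in $[0,1]$ such that no algorithm achieves
$$
\mathcal J(\widehat\pi)\le A\gamma C^\star/n\quad\text{and}\quad\mathcal J^\gamma(\widehat\pi)\le A\gamma (C^\star)^k/n
$$
with probability at least $2/3$ under each of the two rewards.

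## 8 Discussion

**Theoretical Comparison.** Table 1 lists the rates in $n$. Feedback models and coverage conditions differ between rows.

| Work | RKL sub-optimality | RKL optimality | FKL sub-optimality | FKL optimality |
|---|---|---|---|---|
| General comparators [9, 11] | – | $1/\sqrt n$ | – | $1/\sqrt n$ |
| Aminian et al. [1] | $1/n$ | $1/\sqrt n$ | $1/\sqrt n$ | $1/\sqrt n+\text{constant}$ |
| RKL analyses [4, 5, 6] | $1/n$ | – | – | – |
| FKL analyses [7, 8] | – | – | $1/n$ | – |
| This work | $1/n$ | $\mathbf{1/n}$ | $1/n$ | $\mathbf{1/n}$ |

*Table 1: Upper bounds at a fixed regularization strength.*

**Divergence from the References.** The policy $\widehat\pi$ may lie slightly farther from the references than $\pi^\star$ does. The sub-optimality bound shows that extra reward pays for this extra divergence, up to $O(1/n)$. By Lemma A.2, it also gives $d(\widehat\pi,\pi^\star)=O(1/\sqrt n)$.

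**Extension to $f$-divergences.** General $f$-divergences were left open in [1]. Let $\Omega(\pi)=\sum_i\alpha_iD_{f_i}(\pi\|\pi_{\mathrm{ref},i})$, where each $f_i$ is convex, twice continuously differentiable on $(0,\infty)$, and extended to $0$ by its limit. Let the data come from any known positive policy $q$. Suppose that, for all $x,y$,
$$
\sum_i\frac{\alpha_i}{\pi_{\mathrm{ref},i}(y|x)}\,f_i''\Big(\frac{p}{\pi_{\mathrm{ref},i}(y|x)}\Big)\ge\frac1{\kappa\,q(y|x)}\qquad\text{for }0<p\le2Cq(y|x).\tag{6}
$$
This permits, for example, RKL towards some references and FKL towards others.

**Theorem 8.1.** Under Assumptions 4.1 and 4.2 and condition (6), with probability at least $1-\delta$, Algorithm 1 satisfies $\mathcal J(\widehat\pi)\le5B/3$ and $\mathcal J^\gamma(\widehat\pi)\le12B$. On the same event, $\mathcal J(\widehat\pi)\le0$ if $\widehat t<3$.

The proof is in Appendix A.

**Extension to DPO.** For RKL, the correction can be applied to any trained policy through its implicit reward, as defined for Direct Preference Optimization (DPO) [17]. This procedure needs $\rho$ and a bound on the sub-optimality gap. It uses no preference data or reward class.

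**Theorem 8.2.** Let $\pi_0$ be a positive policy with RKL sub-optimality gap at most $\eta$. Let $\widetilde\pi$ maximize $\langle\log(\pi_0/q),\pi\rangle$ over policies satisfying $\pi\le3\pi_0$ and $\chi^2(\pi\|\pi_0)\le4\gamma\eta$. Then
$$
\mathcal J^\gamma(\widetilde\pi)\le13\eta,\qquad\mathcal J(\widetilde\pi)\le(16+2\log C^\star)\,\eta .
$$

Here $\chi^2(\pi\|\pi_0)=\mathbb E_x\sum_y(\pi-\pi_0)^2/\pi_0$, and $\log C^\star\le\gamma R$. The statement is deterministic, so it applies to the output of any offline or online method. The proof is in Appendix E.

## 9 Conclusion and Future Works

With a calibrated temperature, multi-reference RLHF matches both the regularized value and the true reward of the optimal policy up to $O(1/n)$. Reverse and forward KL have the same minimax optimality gap in the range of Theorem 7.1.

Our results are theoretical and assume a realizable Bradley–Terry model. The lower bound leaves open the case of small $\gamma$, and the exact dependence on $R$ when $C<e^R$. It would also be useful to analyze approximate computation of the normalizers in (4) and (5) for long responses.

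## Appendix A: Technical Tools

This appendix applies to any regularizer satisfying (6). The left side of (6) is $1/p$ for RKL and $q/p^2$ for FKL, so the condition holds with $\kappa=2C$ and $\kappa=4C^2$, respectively.

The first lemma is the standard Hellinger argument for maximum likelihood [16].

**Lemma A.1.** With probability at least $1-\delta/3$, $\|\widehat r-r^\star\|\le\varepsilon$.

*Proof.* The Hellinger affinity of Bernoulli laws with logits $a,b\in[-R,R]$ is
$$
A(a,b)=\frac{\cosh((a+b)/4)}{\sqrt{\cosh(a/2)\cosh(b/2)}}.
$$
Hence
$$
1-A\ge\frac{1-A^2}2=\frac{\sinh^2((a-b)/4)}{2\cosh(a/2)\cosh(b/2)}\ge\frac{(a-b)^2}{32e^R}.
$$
For the logits of a random comparison under $r$ and $r^\star$, we have $\mathbb E(a-b)^2=2\|r-r^\star\|^2$. Markov's inequality for the square root of the likelihood ratio gives
$$
\mathbb P(\widehat r=r)\le(\mathbb EA)^n\le\exp\big(-n\|r-r^\star\|^2/(16e^R)\big).
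$$
This is at most $e^{-\ell}$ when $\|r-r^\star\|>\varepsilon$. Take a union bound over $\mathcal R$. ∎

Define $\phi(u)=\min\{\gamma\kappa u^2/2,\ 2\sqrt C\,u\}$ for $u\ge0$.

**Lemma A.2.** For all real-valued $r,r',f$ and all $\pi\in\Pi_C$:

- (a) $d(\pi,\pi_r)^2\le\min\{2\gamma\kappa S_r(\pi),\,4C\}$.
- (b) $|\langle f,\pi-\pi_r\rangle|-S_r(\pi)\le\phi(\|f\|)$.
- (c) $S_{r'}(\pi_r)\le\phi(\|r-r'\|)$.

*Proof.* By (6), $U_r$ is $1/(\gamma\kappa)$-strongly concave with respect to $d$ on the convex set $\Pi_C$. This gives the first bound in (a). The second follows from $|\pi-\pi_r|\le2Cq$ and $\sum_y|\pi-\pi_r|\le2$.

By (1) and (a), the left side of (b) is at most $\|f\|D-D^2/(2\gamma\kappa)$, where $D=d(\pi,\pi_r)\le2\sqrt C$. This is at most $\phi(\|f\|)$.

For (c), apply (b) to the identity $S_{r'}(\pi_r)=\langle r'-r,\pi_{r'}-\pi_r\rangle-S_r(\pi_{r'})$. ∎

The next lemma is the central step. It says that estimated regularized value given up by lowering the temperature returns as true reward, apart from a second-order error.

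**Lemma A.3.** Let $r,r'$ be real-valued, let $t\ge0$, and put $\pi=\pi_{(1+t)r'}$. Then
$$
t\,\langle r,\pi_r-\pi\rangle+S_{r'}(\pi)\le\phi(\|r-r'\|)+\phi(t\|r-r'\|).
$$

*Proof.* Since $U_{(1+t)r'}=U_{r'}+t\langle r',\cdot\rangle$,
$$
S_{(1+t)r'}(\pi_r)=S_{r'}(\pi_r)-S_{r'}(\pi)-t\langle r',\pi_r-\pi\rangle .
$$
The left side of the claim therefore equals
$$
S_{r'}(\pi_r)+\Big[\langle t(r-r'),\pi_r-\pi\rangle-S_{(1+t)r'}(\pi_r)\Big].
$$
Apply Lemma A.2(c) to the first term and Lemma A.2(b) to the bracket. ∎

**Lemma A.4.** For $r\in\mathcal R$ and every $x$, the function $t\mapsto S_{r,x}(\pi_{(1+t)r})$ on $[0,3]$ starts at zero, is continuous and nondecreasing, and is at most $M:=\min\{\gamma\kappa e^R,3R\}$.

*Proof.* Take $\rho$ to be the point mass at $x$. Denote the function by $S(t)$, and put $V(t)=\langle r,\pi_{(1+t)r}\rangle$. Clearly $S(0)=0$. The policy $\pi_{(1+t)r}$ maximizes $t\langle r,\pi\rangle-S_r(\pi)$ over $\Pi_C$. For $0\le t'<t$, optimality at $t'$ and at $t$ gives
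$$
t'\big(V(t)-V(t')\big)\le S(t)-S(t')\le t\big(V(t)-V(t')\big).
$$
Thus $V$ is nondecreasing, and so is $S$. Lemma A.2(a,c) shows that $r\mapsto\pi_r$ is continuous. Hence $V$ is continuous, and so is $S$.

Taking $t'=0$ gives $S(t)\le3R$. Since $\|r\|^2\le R^2/4$, Lemma A.2(c) gives $S(t)\le9\gamma\kappa R^2/8\le\gamma\kappa e^R$. ∎

**Lemma A.5.** With probability at least $1-2\delta/3$, we have $S_{\widehat r}(\widehat\pi)\le7B$, and also $S_{\widehat r}(\widehat\pi)\ge5B$ if $\widehat t<3$.

*Proof.* If $M\le6B$, then $\widehat t=3$ and the claim is immediate. Suppose $M>6B$. We first check that $B/M\ge\varepsilon^2e^{-R}$. This is clear if $B=\gamma\kappa\varepsilon^2$. Otherwise $12\varepsilon\le6B<3R$, so
$$
\frac BM\ge\frac{2\varepsilon}{3R}\ge\frac{8\varepsilon^2}{3R^2}\ge\varepsilon^2e^{-R}.
$$
Thus $nB/M\ge16\ell$.

Consider an average of $n$ i.i.d. variables in $[0,M]$ with mean at most $7B$. Each variable has variance at most $7BM$. By Bernstein's inequality, a deviation of at least $B$ in a given direction has probability at most
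$$
\exp\Big(-\frac{nB^2}{14BM+2BM/3}\Big)\le e^{-\ell}.
$$

Fix $r\in\mathcal R$. Let $F(t)=S_r(\pi_{(1+t)r})$, and let $F_n(t)$ be its empirical version on $x_1,\dots,x_n$. Let $t_-$ be the largest $t\in[0,3]$ with $F(t)\le5B$. If $F(3)>7B$, also choose $t_+$ with $F(t_+)=7B$. These points are deterministic. Except with probability $2e^{-\ell}$, we have $F_n(t_-)<6B$ and, when $t_+$ is defined, $F_n(t_+)>6B$.

By a union bound, this holds for all $r\in\mathcal R$ with probability at least $1-2\delta/3$, and in particular for $r=\widehat r$. By monotonicity, $\widehat t\ge t_-$, and $\widehat t<t_+$ when $t_+$ is defined. Hence $F(\widehat t)\le7B$. If $\widehat t<3$, then $t_-<3$, so $F(\widehat t)\ge F(t_-)=5B$. ∎

**Proof of Theorem 8.1.** Let $\mathcal E$ be the intersection of the events in Lemmas A.1 and A.5. It has probability at least $1-\delta$. On $\mathcal E$, Lemma A.3 with $r=r^\star$ and $r'=\widehat r$ gives
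$$
\widehat t\,\mathcal J(\widehat\pi)+S_{\widehat r}(\widehat\pi)\le\phi(\varepsilon)+\phi(3\varepsilon)\le5B.
$$
If $\widehat t=3$, then $\mathcal J(\widehat\pi)\le5B/3$. If $\widehat t<3$, then $S_{\widehat r}(\widehat\pi)\ge5B>0$. This forces $\widehat t>0$, and hence $\mathcal J(\widehat\pi)\le0$.

For the sub-optimality gap, (1) and Lemma A.2(a) give
$$
\begin{aligned}
\mathcal J^\gamma(\widehat\pi)&=S_{\widehat r}(\widehat\pi)-S_{\widehat r}(\pi^\star)+\langle r^\star-\widehat r,\pi^\star-\widehat\pi\rangle\\
&\le7B+\varepsilon\min\Big\{\sqrt{2\gamma\kappa\,\mathcal J^\gamma(\widehat\pi)},\ 2\sqrt C\Big\}.
\end{aligned}
$$
If $B=2\sqrt C\varepsilon$, the right side is at most $8B$. Otherwise $u=\mathcal J^\gamma(\widehat\pi)/B$ satisfies $u\le7+\sqrt{2u}$, so $u\le8+\sqrt{15}<12$. ∎

## Appendix B: Proofs and Details of Section 5

**Proof of (4).** As $z(x)$ increases over $\mathbb R$, the total mass in (4) decreases continuously from $2C$ to $0$. A normalizer therefore exists. At the resulting policy, the partial derivatives of $U_{r,x}$ share one value on uncapped responses and are at least that value on capped responses. These are the Karush–Kuhn–Tucker conditions, which suffice by concavity. ∎

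**Proof of Theorem 5.1.** Here $B=2\min\{\gamma C\varepsilon^2,\sqrt C\varepsilon\}$. Theorem 8.1 gives both bounds on $\mathcal E$, as well as the claim for $\widehat t<3$.

If $\widehat t=3$, then $\widehat\pi=\pi_{4\widehat r}$. Lemma A.3 with $r=2r^\star$, $r'=2\widehat r$ and $t=1$ gives
$$
\langle r^\star,\pi_{2r^\star}-\widehat\pi\rangle\le\phi(2\varepsilon)\le4\gamma C\varepsilon^2.
$$
Therefore $\mathcal J(\widehat\pi)\le4\gamma C\varepsilon^2-\langle r^\star,\pi_{2r^\star}-\pi^\star\rangle$, which proves the last claim. ∎

## Appendix C: Proofs and Details of Section 6

Formula (5) is verified in the same way as (4). In this appendix, $\mathbb E$ is taken over $x\sim\rho$ and $y\sim q(\cdot|x)$, and $w=\pi^\star/q$. By (3), $\gamma r^\star=\gamma z(x)-1/w$. For any policy $vq$, its scaled reward advantage over $\pi^\star$ is therefore
$$
\Gamma(v):=\gamma\langle r^\star,vq-\pi^\star\rangle=\mathbb E\big[(v-w)(1-1/w)\big].
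$$

**Lemma C.1.** There is a policy $vq\in\Pi_C$ with
$$
\mathbb E(\sqrt w-1)^2\le\mathbb E(\sqrt v-1)^2\le2\Gamma(v).
$$

*Proof.* It suffices to work at one prompt. Put
$$
T=\mathbb E(1-w)_+=\mathbb E(w-1)_+,\qquad N=\mathbb E(1-w)_+^2,\qquad P=\mathbb E\frac{(w-1)_+^2}{w}.
$$
Then $N\le T$ and $P\le T$. If $T=0$, take $v=w=1$. Otherwise set $\theta=1-N/T\in[0,1]$ and
$$
v=\begin{cases}w^2,&w<1,\\ w+\theta(w-1),&w\ge1.\end{cases}
$$
The mass removed on $\{w<1\}$ is $T-N=\theta T$, which equals the mass added elsewhere. Also $0<v\le2w\le2C$, so $vq\in\Pi_C$. The first inequality holds because $w$ lies between $1$ and $v$.

Direct substitution gives
$$
\Gamma(v)=N+\theta P=P+N(1-P/T)\ge P.
$$
On $\{w<1\}$, we have $(\sqrt v-1)^2=(1-w)^2$. On $\{w\ge1\}$, we have $v-1=(1+\theta)(w-1)$ and $(\sqrt v+1)^2\ge v+1\ge(1+\theta)w$. On that set, therefore, $(\sqrt v-1)^2\le(1+\theta)(w-1)^2/w$. Consequently,
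$$
\mathbb E(\sqrt v-1)^2\le N+(1+\theta)P=\Gamma(v)+P\le2\Gamma(v).\qquad∎
$$

**Proof of Theorem 6.1.** Here $B=\min\{4\gamma C^2\varepsilon^2,2\sqrt C\varepsilon\}$. On $\mathcal E$, Theorem 8.1 gives the sub-optimality bound, the bound $\mathcal J(\widehat\pi)\le4\sqrt C\varepsilon$, and $\mathcal J(\widehat\pi)\le0$ when $\widehat t<3$.

It remains to treat $\widehat\pi=\pi_{4\widehat r}$. Write $\widehat\pi=uq$ with $0<u\le2C$, take $v$ from Lemma C.1, and define $H,X\ge0$ by
$$
H^2=\mathbb E(\sqrt v-1)^2,\qquad X^2=\mathbb E\frac{(u-\sqrt v)^2}{u}.
$$
First-order optimality of $\widehat\pi$ on $\Pi_C$ gives $\mathbb E[(4\gamma\widehat r+1/u)(v-u)]\le0$. Since $\mathbb Eu=\mathbb Ev=1$,
$$
4\gamma\langle\widehat r,vq-uq\rangle\le1-\mathbb E[v/u]=H^2-X^2.
$$
Next, write $u-v=(u-\sqrt v)+\sqrt v(1-\sqrt v)$. The triangle inequality and the bounds $u,v\le2C$ give
$$
d(uq,vq)\le\sqrt{2C}\,(X+H).
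$$
Put $b=4\gamma\varepsilon\sqrt{2C}$. Combining the last two displays with (1) and Lemma C.1,
$$
\begin{aligned}
4\gamma\mathcal J(\widehat\pi)&=-4\Gamma(v)+4\gamma\langle\widehat r,vq-uq\rangle+4\gamma\langle r^\star-\widehat r,vq-uq\rangle\\
&\le-H^2-X^2+b(H+X).
\end{aligned}
$$
The right side is at most $b^2/2=16\gamma^2C\varepsilon^2$, so $\mathcal J(\widehat\pi)\le4\gamma C\varepsilon^2$.

It is also at most $3b^2/4-H^2/2$, which is nonpositive when $H^2\ge48\gamma^2C\varepsilon^2$. The first inequality of Lemma C.1 now gives the last claim. ∎

## Appendix D: Proofs and Details of Section 7

In each construction all references equal $q$, so $K$ and the weights play no role.

**Proof of Theorem 7.1.** We use Assouad's method. Set
$$
\Delta=\max\{16/\gamma,s\}\le1,\qquad p=s^2/\Delta^2\le1.
$$
Prompts $1,\dots,m$ have mass $p/m$ each. Any remaining mass goes to a prompt with zero reward. The responses are $\{-1,0,1\}$, with $q(\pm1|x)=1/C$ and $q(0|x)=1-2/C\ge1/C$. Every policy thus satisfies $\pi\le Cq$. For $v\in\{\pm1\}^m$, let
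$$
r_v(j,v_j)=R,\qquad r_v(j,-v_j)=R-\Delta,\qquad r_v(j,0)=0.
$$

*Reward of the optimal policy.* At each prompt $j$, the policy $\pi^\star$ earns at least $R-2/\gamma\ge R-\Delta/8$. For FKL, (3) shows that its reward is $z-1/\gamma$ with $z\ge R$. For RKL, its shortfall from $R$ is at most
$$
\Delta e^{-\gamma\Delta}+RCe^{-\gamma R}\le\Delta e^{-\gamma\Delta}+Re^{-\gamma R/2}\le\frac3{e\gamma}.
$$
Any policy $\widehat\pi$ earns at most $R-\Delta(1-\widehat\pi(v_j|j))$ at prompt $j$. Hence
$$
\mathcal J(\widehat\pi)\ge p\Delta\big(L-\tfrac18\big),\qquad L=\frac1m\sum_j\big(1-\widehat\pi(v_j|j)\big).
$$

*Information in the data.* Let $v,v'$ differ only in coordinate $j$. At that prompt, the pair $\{-1,1\}$ has probability $2/C^2$, and by (2) its label has divergence at most $\Delta^2/2$. The pairs $\{\pm1,0\}$ have total probability at most $4/C$. Their logits have magnitude at least $R-1$, so their labels have divergence at most $e^{1-R}\Delta^2/2$. Thus
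$$
\mathrm{KL}(\mathbb P_v\|\mathbb P_{v'})\le\frac{np\Delta^2}{m}\Big(\frac1{C^2}+\frac{2e}{Ce^R}\Big)\le\frac{7ns^2}{mC\min\{C,e^R\}}=\frac18 .
$$
By Pinsker's inequality, the total variation distance is at most $1/4$. Therefore
$$
\mathbb E_v[1-\widehat\pi(v_j|j)]+\mathbb E_{v'}[1-\widehat\pi(-v_j|j)]\ge\tfrac34 .
$$

Averaging over $v$ and $j$ gives some $v$ with $\mathbb E_vL\ge3/8$. Since $L\le1$, it follows that $\mathbb P_v(L\ge1/4)\ge1/6$. On that event,
$$
\mathcal J(\widehat\pi)\ge\frac{p\Delta}8=\frac18\min\Big\{\frac{\gamma s^2}{16},s\Big\}.\qquad∎
$$

**Proof of Proposition 7.2.** Take one prompt, responses $\{0,1\}$ and uniform $q$. Let $r_a(y)=ay$, $\mathcal R=\{r_1,r_{1-1/\sqrt n}\}$ and $r^\star=r_1$.

The comparisons form a smooth parametric family in $a$, with Fisher information $I=\sigma'(1)/2\le1/8$ at $a=1$. By local asymptotic normality [18, Theorem 7.2], the log-likelihood ratio of the wrong reward to the true one converges in law to $\mathcal N(-I/2,I)$. The wrong reward is therefore selected with probability tending to $\mathbb P(\mathcal N(0,1)>\sqrt I/2)>0.42$.

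The maximizer of $U_{r_a}$ gives response $1$ a probability $p(a)$ determined by
$$
\gamma a=\log\frac p{1-p}\quad\text{(RKL)},\qquad\gamma a=\frac1{2(1-p)}-\frac1{2p}\quad\text{(FKL)}.
$$
In both cases $p$ is smooth and $p'(1)>0$. When the wrong reward is selected, the optimality gap is $p(1)-p(1-1/\sqrt n)$. This is at least $p'(1)/(2\sqrt n)$ for large $n$. ∎

**Proof of Proposition 7.3.** Let $g(w)=\log w$ for RKL and $g(w)=1-1/w$ for FKL. We choose, in this order, a large $L$, a large $w_0$ and a small $\mu$. Put
$$
w_1=Lw_0,\qquad\gamma=2g(w_1),\qquad h=g(w_1)-g(w_0).
$$
Take one prompt, responses $\{0,1\}$ and $q(1)=\mu$. For $i=0,1$, let $r_i(y)=a_iy$, with $a_i$ chosen so that the optimal policy gives response $1$ probability $\mu w_i$. Then $C^\star=w_i$ under $r_i$. By (3), $\gamma a_i\to g(w_i)$ as $\mu\to0$, so $a_i\in[0,1]$ for small $\mu$.

Set $n=\lfloor1/(2\mu(a_1-a_0)^2)\rfloor$. Then $\gamma^2/n\le3\mu h^2$ for small $\mu$. By (2), the two data distributions have KL divergence at most $1/8$, and hence total variation distance at most $1/4$.

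Suppose an algorithm succeeds with probability $2/3$ under each reward. Since $2/3+2/3-1/4>1$, some single policy $\pi$ satisfies the required bounds under both. Write $\pi(1)=\mu w$.

The optimality bound under $r_1$ gives $(w_1-w)\gamma a_1\le3Ah^2w_1$. For fixed $L$, we have $h^2/g(w_1)\to0$ as $w_0\to\infty$. Our choices therefore force $w\ge w_1/2$, that is, $\zeta:=w/w_0\ge L/2$.

Under $r_0$, $\gamma\mathcal J^\gamma(\pi)$ is the Bregman divergence of $\Omega$ between $\pi$ and $\pi^\star$. It is a sum of nonnegative terms, one for each response. Keeping only response $1$, the sub-optimality bound implies
$$
\zeta\log\zeta-\zeta+1\le3A\log^2L\quad\text{(RKL)},\qquad
\zeta-1-\log\zeta\le3Ah^2w_0^2\le3A\quad\text{(FKL)}.
$$
Both inequalities fail for $\zeta\ge L/2$ once $L$ is large in terms of $A$. ∎

## Appendix E: Extension to DPO

**Proof of Theorem 8.2.** By (3), $\gamma\mathcal J^\gamma(\pi)=\mathrm{KL}(\pi\|\pi^\star)$. Let $\mathbb E_0$ denote expectation over $x\sim\rho$ and $y\sim\pi_0(\cdot|x)$. Put
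$$
h=\gamma\eta,\qquad u=\pi^\star/\pi_0,\qquad\bar u=\min\{u,2\},\qquad\psi(u)=u-1-\log u.
$$
The hypothesis says that $\mathbb E_0\psi(u)\le h$. From $\psi'(u)=1-1/u$, we obtain $(\bar u-1)^2\le4\psi(\bar u)\le4\psi(u)$ and $(u-2)_+\le2\psi(u)$. Hence
$$
\mathbb E_0\psi(\bar u)\le h,\qquad\mathbb E_0(\bar u-1)^2\le4h,\qquad\mathbb E_0(1-\bar u)=\mathbb E_0(u-2)_+\le2h.\tag{7}
$$

*Sub-optimality gap.* Write $\widetilde\pi=v\pi_0$, so that $v\le3$ and $\mathbb E_0(v-1)^2\le4h$. We have $-\log u\le\psi(\bar u)+1-\bar u$. By (7) and Cauchy–Schwarz,
$$
-\langle\log u,\widetilde\pi\rangle\le\mathbb E_0[v\psi(\bar u)]+\mathbb E_0[(v-1)(1-\bar u)]+\mathbb E_0(1-\bar u)\le9h.\tag{8}
$$
Since $\mathrm{KL}\le\chi^2$,
$$
\mathrm{KL}(\widetilde\pi\|\pi^\star)=\mathrm{KL}(\widetilde\pi\|\pi_0)-\langle\log u,\widetilde\pi\rangle\le13h.
$$

*Optimality gap.* Let $p_x=\mathbb E_0[(u-2)_+\mid x]\in[0,1]$ and $\pi'=(\bar u+p_x)\pi_0$. This is a policy with $\pi'\le3\pi_0$ and $\chi^2(\pi'\|\pi_0)\le\mathbb E_0(\bar u-1)^2\le4h$. It is therefore feasible in the definition of $\widetilde\pi$.

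Put $f=\log(\pi^\star/q)$, so that $\gamma\mathcal J(\widetilde\pi)=\langle f,\pi^\star-\widetilde\pi\rangle$. We have $f\le\log C^\star$ and
$$
\mathbb E_0[f\mid x]=\mathrm{KL}_x(\pi_0\|q)-\mathrm{KL}_x(\pi_0\|\pi^\star)\ge-\mathrm{KL}_x(\pi_0\|\pi^\star).
$$
It follows that
$$
\langle f,\pi^\star-\pi'\rangle=\mathbb E_0[(u-2)_+f]-\mathbb E_0[p_xf]\le2h\log C^\star+h.\tag{9}
$$
Since $\log u\le u-1$ and $\mathbb E_0[u-1\mid x]=0$,
$$
\langle\log u,\pi'\rangle\le\mathbb E_0[(\bar u-1)(u-1)]=\mathbb E_0(\bar u-1)^2+\mathbb E_0(u-2)_+\le6h.\tag{10}
$$
Finally, $f=\log(\pi_0/q)+\log u$. The definition of $\widetilde\pi$, together with (8) and (10), gives
$$
\langle f,\pi'-\widetilde\pi\rangle\le\langle\log u,\pi'-\widetilde\pi\rangle\le15h.
$$
Adding (9) yields $\gamma\mathcal J(\widetilde\pi)\le(16+2\log C^\star)h$. ∎
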